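# A Short Proof of the Reduction from Price-setting to Prize-collecting Hub Location

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider an uncapacitated bilevel hub location problem in which a carrier chooses a network and one unit price per relation, and each customer ships their entire volume exactly if their budget allows it. Pommerening, Hügging, Henke, Buchheim, and Clausen showed that a Lagrangian decomposition of this problem has explicit optimal multipliers and no duality gap, and that the problem reduces in polynomial time to prize-collecting hub location.

We give a short, self-contained proof of both results. Strong duality becomes the triangle inequality for the largest prefix sum of a vector. The reduction becomes a single identity between two piecewise linear functions, in which the prizes are given by the classical max-min formula of isotonic regression. It needs neither duality nor an iterative modification of the instance. The proof also covers arbitrary finite sets of networks with setup costs, provided that, for each network, the cost of a service is proportional to its volume.

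## 1 Introduction

In a hub location problem, shipments are routed through a few selected nodes, between which transport is cheaper; see [1] for a survey. If the operator also sets prices, the demand depends on her decisions, and the problem becomes a bilevel problem. Erdoğan et al. [5] study such a model with customers who look for cheapest routes. In the model considered here, customers only compare the price with their budget.

This model is due to Pommerening et al. [11], who report that some results for a special case appeared in a thesis [12]. They apply Lagrangian decomposition [6], determine optimal multipliers, and show that no gap remains [11, Theorem 5]. For this, they combine weak duality with an analysis of the pricing subproblem and a conversion of solutions of the network subproblem. The latter contains precedence constraints, which they remove in a second stage [11, Lemmas 2 and 3, Corollary 1]. They first show that these constraints are redundant under a monotonicity condition. They then establish that condition by repeatedly merging customers, justifying each merge by an exchange argument. We are not aware of another proof of their result.

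Our approach is to fix the network and compare optimal values as functions of the unit transport cost. The bilevel problem and both subproblems can then be expressed through one function, the largest prefix sum. Its subadditivity yields weak and strong duality at once. The larger saving is in the second stage: the redundancy lemma, the exchange argument, and the iteration are all replaced by one comparison of derivatives. The resulting prize-collecting instance has the original customers and volumes, and its prizes are given in closed form.

The ingredients have a long history. The prefix structure of the customers' response and the telescoping multipliers are taken from [11]. In economic terms, these multipliers are marginal revenues, and making them monotone per unit of volume is the *ironing* of Myerson [10]; see also Bulow and Roberts [4]. The max-min formula goes back to Ayer et al. [2]; see also [3]. Hochbaum and Queyranne [7] and Jordan et al. [9, Section 3.1] describe isotonic regression through optimal sets that depend on a threshold. That the derivative of the optimal profit with respect to the unit cost is minus the volume sold is a form of Hotelling's lemma [8]. Our Lemma 2 combines these known ideas, and our contribution is the short route they give to the results of [11]. None of the cited results is assumed in our proofs.

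Section 2 introduces the problem. Section 3 contains the decomposition, the proofs of both results, and the algorithm. Section 4 treats other underlying problems, relaxations, and a decomposition without precedence constraints. Section 5 concludes.

## 2 The price-setting hub location problem

Let $V$ be a finite set of nodes and let $1\le\kappa\le|V|$. The single-allocation networks with $\kappa$ hubs form the set

$$X:=\Big\{x\in\{0,1\}^{V\times V}:\ \sum_{h}x_{hh}=\kappa,\ \ \sum_{h}x_{ih}=1\ \ \forall i,\ \ x_{ih}\le x_{hh}\ \ \forall i,h\Big\}.$$

Given arc costs $c_{ij}\ge0$ and a discount factor $\alpha\in[0,1]$, the unit cost on the relation $s=(i,j)$ is

$$\tilde c_s(x):=\sum_{h}c_{ih}x_{ih}+\alpha\sum_{h,h'}c_{hh'}x_{ih}x_{jh'}+\sum_{h'}c_{h'j}x_{jh'}.$$

Let $S\subseteq V\times V$ be the set of relations that have customers. Customer $z\in\{1,\dots,m_s\}$ on relation $s$ has a volume $a_s^z>0$ and a budget $b_s^z\ge0$. We write $r_s^z:=b_s^z/a_s^z$. In statements on running time, all data are rational.

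The leader chooses $x\in X$ and prices $p_s\ge0$. The follower maximizes $\sum_{s,z}y_s^z$ over binary $y$ subject to $a_s^zp_sy_s^z\le b_s^z$ for all $s,z$. His unique optimal response is $y_s^z(p_s)=1$ if $p_s\le r_s^z$, and $y_s^z(p_s)=0$ otherwise. The bilevel problem therefore reads

$$\mathrm{OPT}:=\max_{x\in X,\ p\ge0}\ \sum_{s,z}y_s^z(p_s)\,a_s^z\big(p_s-\tilde c_s(x)\big).\tag{PS-BHLP}$$

Customers with the same ratio on the same relation always act alike and can be combined by adding their volumes and budgets. As in [11], we thus assume

$$r_s^1>r_s^2>\dots>r_s^{m_s}\qquad\forall s\in S.\tag{1}$$

## 3 Lagrangian decomposition

The decomposition of [11] charges the transport costs to a copy $\bar y$ of $y$, imposes precedence constraints on the copy, and dualizes the equations $\bar y=y$ with real multipliers $\lambda_s^z$. One subproblem is the customers' decision problem

$$\mathcal L_{p,y}(\lambda):=\max_{p\ge0}\ \sum_{s,z}y_s^z(p_s)\big(a_s^zp_s-\lambda_s^z\big).\tag{CDP}$$

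The other is the precedence prize-collecting hub location problem

$$\mathcal L_{x,\bar y}(\lambda):=\max\Big\{\sum_{s,z}\bar y_s^z\big(\lambda_s^z-a_s^z\tilde c_s(x)\big):\ x\in X,\ \bar y\text{ binary},\ \bar y_s^1\ge\dots\ge\bar y_s^{m_s}\ \forall s\Big\}.\tag{PPC-HLP}$$

Deleting the constraints $\bar y_s^1\ge\dots\ge\bar y_s^{m_s}$ gives the *prize-collecting hub location problem* (PC-HLP), whose optimal value we denote by $\mathcal Q(\lambda)$.

We write $a_s$ and $\lambda_s$ for the vectors belonging to relation $s$, and omit $s$ when only one relation is considered. For $u\in\mathbb R^m$, let

$$\Phi(u):=\max_{0\le k\le m}\,(u^1+\dots+u^k)$$

be the largest prefix sum, the empty sum being zero. Since prefix sums are linear in $u$,

$$\Phi(0)=0\qquad\text{and}\qquad\Phi(u+v)\le\Phi(u)+\Phi(v).\tag{2}$$

### 3.1 Optimal Lagrangian multipliers

The following multipliers are those of [11, Definition 1].

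**Definition 1.** *On each relation, let $R^0:=0$ and, for $k=1,\dots,m$,*

$$R^k:=r^k(a^1+\dots+a^k),\qquad(\lambda^*)^k:=R^k-R^{k-1}.$$

We first eliminate the prices. Put $r^0:=r^1+1$, a price that no customer can afford.

**Lemma 1.** *On each relation and for every $w\in\mathbb R^m$,*

$$\max_{p\ge0}\ \sum_z y^z(p)\,(a^zp-w^z)=\Phi(\lambda^*-w).$$

*If the prefix of length $k$ attains the right-hand side, then the price $r^k$ attains the left-hand side.*

*Proof.* By (1), every price attracts the customers $1,\dots,k$ for some $k\in\{0,\dots,m\}$. The revenue is then at most $R^k$. The price $r^k$ attracts exactly these customers and earns $R^k$. Hence the left-hand side is $\max_k\big(R^k-\sum_{z\le k}w^z\big)$, and $R^k=\sum_{z\le k}(\lambda^*)^z$. □

**Theorem 1.** *The multipliers $\lambda^*$ are optimal and leave no duality gap: for all $\lambda$,*

$$\mathrm{OPT}=\mathcal L_{p,y}(\lambda^*)+\mathcal L_{x,\bar y}(\lambda^*)\le\mathcal L_{p,y}(\lambda)+\mathcal L_{x,\bar y}(\lambda).$$

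*Moreover, $\mathcal L_{p,y}(\lambda^*)=0$.*

*Proof.* For a fixed network, all three problems separate by relation. Lemma 1 with $w=\tilde c_s(x)a_s$ and with $w=\lambda_s$ gives the first two of the following formulas. The third holds because each feasible $\bar y_s$ selects a prefix.

$$\mathrm{OPT}=\max_{x\in X}\ \sum_s\Phi\big(\lambda_s^*-\tilde c_s(x)a_s\big),\tag{3}$$

$$\mathcal L_{p,y}(\lambda)=\sum_s\Phi\big(\lambda_s^*-\lambda_s\big),\tag{4}$$

$$\mathcal L_{x,\bar y}(\lambda)=\max_{x\in X}\ \sum_s\Phi\big(\lambda_s-\tilde c_s(x)a_s\big).\tag{5}$$

By (2), the value (3) is at most the sum of (4) and (5). For $\lambda=\lambda^*$, the value (4) is zero and (5) is (3). □

### 3.2 Prizes in closed form

The idea of the reduction is to assign to each customer the unit cost up to which that customer belongs to a best prefix. This threshold can be written down directly.

**Definition 2.** *Given $\lambda$, define on each relation*

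$$t_{lk}:=\frac{\lambda^{l+1}+\dots+\lambda^k}{a^{l+1}+\dots+a^k}\quad(0\le l<k\le m),\qquad\theta^z:=\max_{k\ge z}\ \min_{l<z}\ t_{lk},\qquad\mu^z:=a^z\theta^z.$$

*We denote the resulting prizes by $\mu(\lambda)$ and set $\mu^*:=\mu(\lambda^*)$.*

**Lemma 2.** *On each relation, for every $\lambda$ and all $t\in\mathbb R$,*

$$\Phi(\lambda-ta)=\sum_z a^z\max\{\theta^z-t,\,0\}.\tag{6}$$

*Proof.* The left-hand side is the maximum of the affine functions $g_k(t):=\sum_{z\le k}(\lambda^z-ta^z)$, $k=0,\dots,m$. For $l<k$, the functions $g_l$ and $g_k$ meet only at $t_{lk}$, and $g_k(t)>g_l(t)$ exactly if $t<t_{lk}$.

Let $t$ differ from all $t_{lk}$, so that the maximum is attained by a unique index $k^*$. Then

$$t<\theta^z\iff\text{some }k\ge z\text{ satisfies }g_k(t)>g_l(t)\text{ for all }l<z\iff k^*\ge z.$$

Hence both sides of (6) have derivative $-(a^1+\dots+a^{k^*})$ at $t$. Both sides are continuous, their derivatives agree outside a finite set, and both vanish for large $t$. They are therefore equal. □

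**Theorem 2.** *For every $\lambda$, Problem (PPC-HLP) with multipliers $\lambda$ and Problem (PC-HLP) with prizes $\mu(\lambda)$ have the same optimal value and the same optimal networks. The same holds for (PS-BHLP) and (PC-HLP) with prizes $\mu^*$. In particular,*

$$\mathrm{OPT}=\mathcal Q(\mu^*)=\mathcal L_{p,y}(\lambda^*)+\mathcal Q(\mu^*).$$

*Proof.* For fixed $x$, it is optimal in (PC-HLP) to accept exactly the orders with a positive contribution. With prizes $\mu(\lambda)$, this yields

$$\sum_{s,z}a_s^z\max\{\theta_s^z-\tilde c_s(x),\,0\}.$$

By Lemma 2, this is the function of $x$ maximized in (5). For $\lambda=\lambda^*$, it is also the function maximized in (3). Finally, $\mathcal L_{p,y}(\lambda^*)=0$ by (4). □

As an example, take three customers with unit volumes and budgets $10,5,4$. Then $\lambda^*=(10,0,2)$ and $\mu^*=(10,1,1)$, and (6) reads

$$\max\{0,\ 10-t,\ 10-2t,\ 12-3t\}=\max\{10-t,0\}+2\max\{1-t,0\}.$$

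### 3.3 Summary of the algorithm

Theorem 2 and Lemma 1 show that the following steps solve (PS-BHLP).

1. Compute $\lambda^*$ and $\mu^*$ from Definitions 1 and 2.
2. Call an oracle for (PC-HLP) once, with prizes $\mu^*$, and let $x^*$ be the network returned.
3. On each relation, choose $k\in\{0,\dots,m_s\}$ maximizing $R_s^k-\tilde c_s(x^*)\sum_{z\le k}a_s^z$, and set $p_s^*:=r_s^k$.

Only the network is read from the oracle, so its tie-breaking among orders is irrelevant. With precomputed prefix sums and a running minimum over $l$ for each $k$, Definition 2 takes $\mathcal O(m_s^2)$ arithmetic operations on relation $s$. Each $\theta_s^z$ is one of the quotients $t_{lk}$ and thus has polynomial encoding length. The algorithm is therefore a polynomial-time reduction from (PS-BHLP) to (PC-HLP). Likewise, $\lambda\mapsto\mu(\lambda)$ reduces (PPC-HLP) to (PC-HLP) for arbitrary rational multipliers.

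This completes the proof of the main results. The next remark is needed only for comparison with the instance constructed in [11], which may have fewer customers than the original one.

**Remark 1.** Customers with equal $\theta^z$ can be pooled by adding their volumes and prizes, without changing (6). This leaves one customer per breakpoint of $t\mapsto\Phi(\lambda-ta)$. No shorter list of customers represents this function on $\mathbb R$, since each customer contributes only one breakpoint.

The merged list of [11] represents the same function. There, customers $k$ and $k+1$ are merged if $\lambda^k/a^k<\lambda^{k+1}/a^{k+1}$. This deletes $g_k$ and leaves the maximum unchanged, because $g_k(t)>g_{k-1}(t)$ then implies $g_{k+1}(t)>g_k(t)$. Once no merge is possible, the ratios are non-increasing, so the positive contributions come first and $\Phi$ is their sum. Hence Theorem 2 also holds for the merged instance, as stated in [11, Corollary 1], and our pooled instance is never larger.

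## 4 Generalizations and limitations

### 4.1 Other underlying problems and relaxations

Lemmas 1 and 2 do not mention the network. We may thus take any finite nonempty set $X$, any finite set $S$ of services, and arbitrary functions $\tilde c_s\colon X\to\mathbb R$. We may also subtract a setup cost $\tilde c(x)$ in (PS-BHLP), (PPC-HLP), and (PC-HLP), which adds the same term under the maxima in (3) and (5). Theorems 1 and 2 hold with unchanged proofs, and the reduction is polynomial if the $\tilde c_s$ can be evaluated in polynomial time. This is the general setting of [11, Section 4].

Now replace $X$ by any superset on which the cost functions are defined, and read maxima over $x$ as suprema. Since all comparisons above are made for fixed $x$, the multipliers $\lambda^*$ still minimize the Lagrangian bound, which is [11, Theorem 6]. The relaxed versions of $\mathcal L_{x,\bar y}(\lambda)$ and $\mathcal Q(\mu(\lambda))$ also remain equal.

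The argument does require that, for fixed $x$, the services are independent and their costs are proportional to volume. Like [11], it does not cover capacities or vehicle-based costs.

### 4.2 Decomposition without precedence constraints

As a by-product, the precedence constraints turn out to be unnecessary for strong duality, provided that $\mu^*$ is used in both subproblems.

**Corollary 1.** *We have $\min_\lambda\big(\mathcal L_{p,y}(\lambda)+\mathcal Q(\lambda)\big)=\mathrm{OPT}$, and $\mu^*$ attains the minimum.*

*Proof.* Since $\mathcal Q\ge\mathcal L_{x,\bar y}$, Theorem 1 shows that the sum is never below $\mathrm{OPT}$. By Theorem 2 and (4), it remains to show that $\Phi(\lambda^*-\mu^*)=0$ on each relation.

The thresholds $\theta^z$ belonging to $\lambda^*$ are non-increasing in $z$, as increasing $z$ shrinks the range of the maximum and enlarges that of the minimum. For $k\ge1$, Lemma 2 at $t=\theta^k$ thus gives

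$$\sum_{z\le k}\big((\lambda^*)^z-\theta^ka^z\big)\le\Phi(\lambda^*-\theta^ka)=\sum_{z\le k}\big((\mu^*)^z-\theta^ka^z\big).$$

So no prefix sum of $\lambda^*-\mu^*$ is positive. □

## 5 Conclusion

We reproved the strong duality theorem and the oracle reduction of [11] from two elementary facts: the largest prefix sum is subadditive, and its dependence on the unit cost is described by (6). With the prizes $\mu^*$, the price-setting and the prize-collecting problem assign the same optimal profit to every network, which is why a single oracle call suffices. The gain lies in the proof and in the explicit form of the reduction; we do not claim a faster algorithm.

## References

[1] Sibel Alumur and Bahar Y. Kara. Network hub location problems: The state of the art. *European Journal of Operational Research*, 190:1–21, 2008.

[2] Miriam Ayer, H. D. Brunk, G. M. Ewing, W. T. Reid, and Edward Silverman. An empirical distribution function for sampling with incomplete information. *Annals of Mathematical Statistics*, 26(4):641–647, 1955.

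[3] R. E. Barlow, D. J. Bartholomew, J. M. Bremner, and H. D. Brunk. *Statistical Inference under Order Restrictions*. Wiley, 1972.

[4] Jeremy Bulow and John Roberts. The simple economics of optimal auctions. *Journal of Political Economy*, 97(5):1060–1090, 1989.

[5] Güneş Erdoğan, Maria Battarra, and Antonio M. Rodríguez-Chía. The hub location and pricing problem. *European Journal of Operational Research*, 301(3):1035–1047, 2022.

[6] Monique Guignard and Siwhan Kim. Lagrangean decomposition for integer programming: Theory and applications. *RAIRO Recherche opérationnelle*, 21(4):307–323, 1987.

[7] Dorit S. Hochbaum and Maurice Queyranne. Minimizing a convex cost closure set. *SIAM Journal on Discrete Mathematics*, 16(2):192–207, 2003.

[8] Harold Hotelling. Edgeworth's taxation paradox and the nature of demand and supply functions. *Journal of Political Economy*, 40(5):577–616, 1932.

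[9] Alexander I. Jordan, Anja Mühlemann, and Johanna F. Ziegel. Optimal solutions to the isotonic regression problem. arXiv:1904.04761, 2020.

[10] Roger B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6(1):58–73, 1981.

[11] N. Pommerening, M. Hügging, D. Henke, C. Buchheim, and U. Clausen. An oracle-based approach for price-setting problems in logistics. *Optimization Online*, 2025.

[12] Hannah Porck. Decomposition approaches for a bilevel hub location problem. Master's thesis, TU Dortmund University, 2021.
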